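# Proving the Hardness of Approximate Sample Rejection on Bayesian Networks without NP-Completeness: the Replay Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling on a Bayesian network with zero probabilities can waste nearly all of its samples. Yu and van Engelen proved that, unless $\mathbf{NP}\subseteq\mathbf{RP}$, no polynomial-time rejection algorithm keeps the wasted fraction bounded away from one, even with only constant probability. Their proof rests on the **NP**-completeness of 3SAT, on Cooper's reduction, and on a binomial estimate. This paper gives a short proof of the full theorem that uses none of the three. The computation of an **NP** machine is itself a Bayesian network, and replaying the machine on choices supplied by the sampler turns it into an **RP** machine. The only tool needed is Markov's inequality.

## 1 Introduction

A *Bayesian network* specifies a joint probability distribution by attaching a table of conditional probabilities to each vertex of a directed acyclic graph. Inference on large networks is often done by *importance sampling*. When the tables contain zeros, i.e. when the network has *deterministic causalities*, a sample may contradict the evidence and must be discarded. A *rejection algorithm* tries to avoid this loss by ruling out hopeless partial samples early.

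Yu and van Engelen [10, Theorem 1] showed that even a weak polynomial-time guarantee of this kind implies $\mathbf{NP}\subseteq\mathbf{RP}$. Their argument is brief because it imports a chain of translations. The table of a machine's computation is encoded as a formula, the formula is put in 3CNF [2], and the 3CNF is converted to a network with variable, clause, and conjunction vertices [3].

However, the table at the start of this chain is already a Bayesian network. Networks that simulate machines are known from parameterized complexity [1, 5]. This paper uses a stripped-down one, with a single rule and no boundary cases, to derive the theorem from the definitions of **NP** and **RP**. No formula or complete problem appears, and no hardness result is assumed.

Section 2 fixes the terminology and Section 3 contains the proof. Two consequences and a comparison with the original proof are given in Section 4. Section 5 discusses related work and the origin of the ideas.

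## 2 Background

This section recalls Bayesian networks, the approximate rejection problem of [10], and the two complexity classes.

### 2.1 Bayesian Networks

**Definition 1** *A* Bayesian network *is a directed acyclic graph on a set $\mathbf V$ of finite-valued variables, with a* conditional probability table (CPT) *$\Pr(V\mid\pi(V))$ for each $V\in\mathbf V$ given its parents $\pi(V)$. The probability of a configuration of $\mathbf V$ is the product of the CPT entries it selects.*

*Evidence* $\mathbf e$ is a configuration of a nonempty set $\mathbf E\subset\mathbf V$. A *sample* $\mathbf x$ is a configuration of $\mathbf V\setminus\mathbf E$, and it is *consistent* if $\Pr(\mathbf x,\mathbf e)>0$. The inconsistent samples form the set $\Omega_{\mathbf e}$.

### 2.2 Importance Sampling with Approximate Rejection

An *importance function* $I$ defines a distribution $\Pr_I$ on samples that is positive on the consistent ones. Number the unobserved variables $X_1,X_2,\ldots$ in a sampling order $\delta$. The pair $I,\delta$ is *tractable* if the conditionals $\Pr_I(x_m\mid x_1,\ldots,x_{m-1})$ can be computed from the network and the evidence in polynomial time.

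An *approximate rejection algorithm* computes a $\{0,1\}$-valued function $\hat\Gamma$ that equals 1 on every prefix of a consistent sample. The variables are then sampled one by one from

$$Q(x_m\mid x_1,\ldots,x_{m-1})\;\propto\;\Pr\nolimits_I(x_m\mid x_1,\ldots,x_{m-1})\;\hat\Gamma(x_1,\ldots,x_m).\tag{1}$$

If all these weights vanish, the prefix has no consistent extension and is completed arbitrarily. Both $I$ and $\hat\Gamma$ may be randomized, so the distribution $Q$ (written $\Pr_I^{\hat\Gamma}$ in [10]) may itself be random.

**Definition 2** *Let $0<\xi<1$ and $0\le\sigma<1$ be constants. The rejection algorithm is* $(\xi,\sigma)$ up-bounded *if, for every network and all evidence with $\Pr(\mathbf e)>0$, the inequality $Q(\Omega_{\mathbf e})<\xi$ holds with probability at least $1-\sigma$.*

A *draw* sets up $I$ and $\hat\Gamma$ with fresh randomness and takes one sample from $Q$. If $I,\delta$ is tractable and the rejection algorithm is polynomial, a draw takes expected polynomial time (see Appendix A.2).

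### 2.3 The Classes NP and RP

Let $M$ be a one-tape Turing machine with two transition functions that always halts within $T=T(|w|)$ steps on input $w$, where $T$ is a polynomial. For $\mathbf r\in\{0,1\}^T$, let $M(w;\mathbf r)\in\{0,1\}$ be its output when step $t$ uses transition function number $r_t$.

**Definition 3** *A language $L$ is in* **NP** *if, for some such $M$, $w\in L$ holds exactly when $M(w;\mathbf r)=1$ for some $\mathbf r$. It is in* **RP** *if $M$ can be chosen so that, in addition, at least two thirds of all $\mathbf r$ give output 1 when $w\in L$.*

By convention, the tape cells are indexed by the integers, and $M$ halts in a state $h$ with its head and its output on cell 0. After that nothing changes (see Appendix A.1).

## 3 The Replay Argument

This section first reads a computation as a network and then lets the sampler make the machine's choices.

### 3.1 A Computation Is a Bayesian Network

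The *content* of a tape cell is its symbol, paired with the state of $M$ if the head is on that cell. The head moves at most one cell per step. Hence the next content of a cell is a fixed finite function $f$ of its own content, the contents of its two neighbors, and the current choice bit. (On triples that show more than one head, define $f$ arbitrarily.)

For an input $w$, the network $BN_w$ has independent fair bits $R_1,\ldots,R_T$, and a triangle of content-valued variables $C_{t,i}$ with $0\le t\le T$ and $|i|\le T-t$. The CPTs of the latter are deterministic: $C_{0,i}$ is the initial content of cell $i$, and

$$C_{t,i}=f(C_{t-1,i-1},\,C_{t-1,i},\,C_{t-1,i+1},\,R_t)\qquad(t\ge1).\tag{2}$$

The evidence $\mathbf e$ is that the apex shows acceptance, $C_{T,0}=(1,h)$. There are $(T+1)^2+T$ vertices with CPTs of constant size, so $BN_w$ can be written down in polynomial time.

**Lemma 1** *A string $\mathbf r$ is the value of $(R_1,\ldots,R_T)$ in some consistent sample if and only if $M(w;\mathbf r)=1$.*

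**Proof.** Each $\mathbf r$ extends to exactly one configuration of positive probability, obtained row by row from (2). By induction on $t$, its entry $C_{t,i}$ is the content of cell $i$ after $t$ steps of the run with choices $\mathbf r$. So it agrees with $\mathbf e$ exactly when that run outputs 1. $\square$

### 3.2 Hardness of Approximate Rejection

**Theorem 1 (Yu and van Engelen)** *Suppose that some tractable importance function, with a tractable sampling order, admits a polynomial $(\xi,\sigma)$ up-bounded approximate rejection algorithm. Then $\mathbf{NP}\subseteq\mathbf{RP}$.*

**Proof.** Let $L\in\mathbf{NP}$ with machine $M$. On input $w$, build $BN_w$ and run Algorithm 1.

> **repeat**
> $\quad$ draw a sample for $(BN_w,\mathbf e)$
> $\quad$ $\mathbf r\leftarrow$ its values of $R_1,\ldots,R_T$
> **until** $M(w;\mathbf r)=1$
> **accept**
>
> **Algorithm 1**: Replay

Let $q=q(|w|)$ be a polynomial bound on the expected time of one round, and put $p=(1-\sigma)(1-\xi)>0$. If the loop has not ended after $\lceil 3/p\rceil\,q$ steps, stop and reject. The whole procedure then runs in polynomial time.

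- If $w\notin L$, no $\mathbf r$ has $M(w;\mathbf r)=1$. So $w$ is rejected, whatever the sampler does.
- If $w\in L$, then $\Pr(\mathbf e)>0$ by Lemma 1. By Definition 2 each draw is consistent with probability at least $p$, and by Lemma 1 a consistent draw ends the loop. The rounds are independent, so without the cutoff the expected time is at most $\sum_{j\ge0}(1-p)^jq=q/p$. By Markov's inequality, the cutoff is exceeded with probability at most $1/3$.

Thus $L\in\mathbf{RP}$. $\square$

## 4 Results

This section records what else the argument gives and compares it with the original proof.

The proof uses only the expected time of a draw and its chance of being consistent. It therefore applies equally to Markov chain and backtracking samplers.

**Corollary 1** *Let $g$ be a positive polynomial. Suppose that on every network of size $s$ with $\Pr(\mathbf e)>0$, some fixed randomized algorithm runs in expected time polynomial in $s$ and returns a consistent sample with probability at least $1/g(s)$. Then $\mathbf{NP}\subseteq\mathbf{RP}$.*

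**Proof.** Use this algorithm for the draws and take $p=1/g(s)$, where $s$ is the size of $BN_w$. The bound $q$ is needed only for $w\in L$, and the cutoff remains polynomial. $\square$

The networks used in [10] have binary variables. That restriction can be kept.

**Corollary 2** *In Theorem 1 and Corollary 1, it suffices to assume the hypothesis for networks with binary variables, at most two parents per vertex, and one evidence variable.*

**Proof.** Write each content as a fixed number of bits. Replace each copy of $f$, and the test $C_{T,0}=(1,h)$, by a fixed Boolean circuit of fan-in at most two, with one deterministic vertex per gate. Let the evidence be that the test outputs 1. The size remains polynomial and Lemma 1 still holds. $\square$

| Step | Proof in [10] | Replay argument |
|---|---|---|
| Machine to formula | Cook's theorem | not needed |
| Formula to 3CNF | reduction to 3SAT | not needed |
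| Network | Cooper's variable, clause, and conjunction vertices | the rule (2) |
| Success probability 2/3 | binomial sum over good and bad importance functions | one cutoff and Markov's inequality |
| Running time when $\Pr(\mathbf e)=0$ | separate countdown | the same cutoff |

Table 1: Ingredients of the Two Proofs of Theorem 1

Table 1 shows where the saving lies. If its imported results are counted as free, the proof in [10] is about as long as Section 3.2. The difference is that all of those results are replaced by Section 3.1, which is only the opening observation in the usual proof of Cook's theorem.

## 5 Conclusions

This paper derived the hardness of approximate sample rejection directly from the definitions. A sampler that finds consistent samples also finds accepting runs, and each proposed run can be checked by replaying it.

The theorem is due to Yu and van Engelen [10], as is the plan of sampling repeatedly and accepting when a witness appears. Cooper [3] established the hardness of exact inference, and Dagum and Luby [4] that of approximating conditional probabilities. Whang, Lindgren, and Dimakis [9] used SAT to prove a statement similar to Corollary 1 for conditional sampling from flow models. Two folklore shortcuts can stand in for Cooper's network: observing every clause vertex, or reading a Boolean circuit as a network. Both still need an **NP**-completeness theorem, whose usual proof takes the table of Section 3.1 and encodes it further.

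The individual ideas used here are not new. The computation table goes back to Cook [2], and its description by a local function is standard in the simulation of machines by circuits [6, 8]. Donselaar [5] simulated probabilistic machines by Bayesian networks, using separate head and state variables and a gadget that reads the tape. Closest to Section 3.1 is the network of Bodlaender, Donselaar, and Kwisthout [1], which has two layers per time step and a final chain that detects acceptance. Both papers use these networks to classify parameterized inference problems. Cutting off a search by Markov's inequality is the textbook conversion of a Las Vegas algorithm to a Monte Carlo algorithm [7]. The contribution of this paper is to reduce the network to one rule and to show that this rule and one cutoff make up a complete proof of Theorem 1.

## A Appendix

### A.1 The Halting Convention

Any machine can be made to follow the convention of Section 2.3. It marks cell 0 at the start and keeps track, in its finite state, of which side of the mark the head is on. When it has its answer, it walks back to the mark, overwrites it with the answer, and enters $h$. This costs a constant factor in time. In state $h$, both transition functions leave the configuration unchanged.

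### A.2 Drawing with Fair Coins

The probabilities in (1) are rational numbers computed in polynomial time, so for each variable they have a common denominator $D$ of polynomial length. Generate integers of $\lceil\log_2D\rceil$ random bits until one is below $D$, which takes fewer than two attempts on average. Comparing this integer with the cumulative numerators selects a value with exactly the required probability. A draw therefore takes expected polynomial time, and the cutoff in Section 3.2 gives the worst-case time bound that **RP** requires.
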